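# Safe Exploration Below the Information-Gain Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that starts from a safe prior policy should improve on it quickly, without violating its constraint in any episode. For dynamics in a reproducing kernel Hilbert space (RKHS), Wendl et al. (2026) achieve this with regret $O(\Gamma_{N\log N}^{7/2}\sqrt N)$ over $N$ episodes, where $\Gamma$ is the maximum information gain. We determine the optimal dependence on $\Gamma$ in their setting. It is governed by

$$G_N=\min_{1\le m\le N}\{\Gamma_m+N/m\}.$$

With high probability, our algorithm SCOPE is safe in every episode and has regret $O(\sqrt{NG_N\log N})$. This is polynomially smaller than even $\sqrt{\Gamma_NN}$ when $\Gamma$ grows polynomially, and it is $\tilde O(N^{3/4})$ for every bounded kernel. For every information-gain sequence, we prove a lower bound that matches within a factor $O(\log N)$.

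## 1 Introduction

Reinforcement learning (RL) on a physical system usually begins with a cautious controller that is known to be safe. The learner must improve on it while respecting a cost budget in every episode. Wendl et al. (2026) study this problem for constrained Markov decision processes (CMDPs) with RKHS dynamics and Gaussian noise. Their main result, Theorem 2, bounds the regret of their algorithm SOOPER by $O(\Gamma_{N\log N}^{7/2}\sqrt N)$. If $\Gamma_N\asymp N^\theta$, this is sublinear only for $\theta<1/7$.

Kernel bandits suggest that the right answer should be $\sqrt{\Gamma_NN}$. We show that it is smaller. The bandit rate is the price of estimating a function at every point. In the setting of Wendl et al., noise spreads out the states and the comparator policy has a bounded action density, so an estimate that is accurate in mean square suffices. The difficulty is to certify safety from such an estimate. We do this with a bonus that counts the visits *planned* in earlier models.

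| Growth of $\Gamma_N$ | SOOPER | $\sqrt{\Gamma_NN}$ | This paper (optimal) |
|---|---|---|---|
| $N^\theta$ | $N^{(1+7\theta)/2}$ | $N^{(1+\theta)/2}$ | $N^{(1+2\theta)/(2+2\theta)}$ |
| $N^{1/2}$ | $N^{9/4}$ | $N^{3/4}$ | $N^{2/3}$ |
| $N$ | $N^4$ | $N$ | $N^{3/4}$ |

*Table 1: Regret bounds up to logarithmic factors.*

The last row covers standard kernels. Gaussian noise makes the state space unbounded, and there the squared exponential and Matérn kernels have linear information gain (Flynn et al., 2026).

**Our contribution.**

- We propose SCOPE, which fits one kernel ridge regression and solves at most one CMDP in the fitted model per episode. With high probability, every executed policy is safe (Theorem 1).
- We prove regret $O(\sqrt{NG_N\log N}/\xi)$, where $\xi$ is the unknown safety margin of the prior (Theorem 2). We drop Lipschitz continuity, the Gaussian form of the prior, its statewise cost dominance, and strict feasibility of the optimum. Under strict feasibility, the leading term can be made independent of all safety margins.
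- We show that the dependence on both the information gain and $\xi$ is optimal up to a logarithmic factor (Theorem 3).

## 2 Related Works

**Provable safety.** As et al. (2025) and Vignola et al. (2026) bound the sample complexity of safe exploration with RKHS dynamics, and Wendl et al. (2026) bound its cumulative regret. Episode-wise safety with $\sqrt N$ regret is known for constrained bandits (Pacchiano et al., 2021), tabular CMDPs (Liu et al., 2021) and linear CMDPs (Kitamura et al., 2025). We borrow their planning scheme, which pairs a pessimistic constraint with an inflated reward bonus, and their analysis by mixing with the prior.

**Coverage.** Xie et al. (2023) showed that exploration is possible when one measure dominates all occupancy measures. Amortila et al. (2024) built efficient unconstrained algorithms on this property, using occupancy ratios in estimated models. Our change of measure and our potential argument are versions of theirs. We use them to turn a ridge estimate into a safety certificate valid for all policies at once. Our alternative feature bonus resembles the policy-cover bonus of Song and Sun (2021).

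**Optimality.** Without constraints, Kakade et al. (2020) obtain regret $\tilde O(\Gamma_N\sqrt N)$ for RKHS dynamics, and Flynn et al. (2026) obtain Bayesian regret $\tilde O(\sqrt{\Gamma_NN})$ under a Gaussian process prior. Ma and Scarlett (2026) give a general $\tilde\Omega(\sqrt{\Gamma_NN})$ lower bound for kernel bandits, where the comparator is a single action and has no bounded density.

Smaller rates are known in other unconstrained models. Foster and Rakhlin (2020) obtain $N^{3/4}$ for contextual bandits with finitely many actions and Hilbert space features. Hu and Simchi-Levi (2026) use bounded state densities to beat the bandit rate when rewards and transition densities lie in a Sobolev space. Whitehouse et al. (2023) improve kernel bandit bounds by letting the ridge parameter grow with $N$, as we do. To our knowledge, no earlier result gives safe exploration below $\sqrt{\Gamma_NN}$, or identifies its optimal rate for arbitrary information-gain sequences.

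## 3 Problem Setting

**Constrained Markov decision processes.** Let $\mathcal S=\mathbb R^{d_{\mathcal S}}$, let $\mathcal A\subset\mathbb R^{d_{\mathcal A}}$ be compact, and write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. All maps are Borel. The system evolves as

$$s_{t+1}=f(z_t)+\omega_t,\qquad s_0\sim\rho_0,$$

with $f$ unknown. The agent knows $\rho_0$, the reward and cost $r,c:\mathcal Z\to[0,1]$, the budget $d$ and the discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a policy $\pi$, dynamics $g$ and a function $u$, define the occupancy measure and value

$$q_g^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_g^\pi(z_t),\qquad J_u(\pi,g)=\int u\,dq_g^\pi .$$

Values are normalized. In the units of Wendl et al., our regret bounds are multiplied by $HR_{\max}$.

**Assumption 1 (Gaussian noise).** The $\omega_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$, with $\sigma>0$ known.

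**Assumption 2 (Regularity).** The agent knows a kernel $k$ with separable RKHS, and constants $k_{\max},B>0$, such that $k(z,z)\le k_{\max}$ and $\|f_j\|_k\le B$ for every coordinate $j$.

Separability holds for every continuous kernel. Write

$$\phi(z)=k(z,\cdot),\qquad F=B\sqrt{k_{\max}},\qquad \varrho=1+k_{\max}/\sigma^2,$$

so that $|f_j|\le F$ everywhere.

**Policy priors.** Let $\Lambda(\cdot\mid s)$ be a known family of measures on $\mathcal A$, each of mass at most $M$. Let $\Pi$ be the set of stationary policies with $\pi(\cdot\mid s)\le\Lambda(\cdot\mid s)$ for all $s$.

**Assumption 3 (Safe prior).** The agent has a policy $\hat\pi\in\Pi$ with $\xi:=d-J_c(\hat\pi,f)>0$. It need not know $\xi$.

**Safe online learning.** In episode $n$, the agent runs a policy $\pi_n$ for finitely many steps and is then reset. Fix any comparator $\pi^*\in\Pi$ with $J_c(\pi^*,f)\le d$. The goal is to control

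$$R(N)=\sum_{n=1}^N\big(J_r(\pi^*,f)-J_r(\pi_n,f)\big)\quad\text{subject to}\quad J_c(\pi_n,f)\le d\ \text{ for all }n\le N.$$

Define $\zeta=\min\{\xi,\,d-J_c(\pi^*,f)\}$, which may be zero.

This contains the setting of Wendl et al. Their optimal policy has density at most $p_{\max}$, so we may take $\Lambda=p_{\max}\mathrm{Leb}+\hat\pi$ and $M=1+p_{\max}\mathrm{vol}(\mathcal A)$. Their optimum is also strictly feasible, and their prior costs no more than it does. Hence $\xi\ge\zeta>0$ under their hypotheses.

**Balanced information gain.** Let $\Gamma_m=\sup\frac12\log\det(I+\sigma^{-2}K)$, where $K$ ranges over Gram matrices of $m$ points, with repetitions allowed. Define

$$G_N=\min_{1\le m\le N}\{\Gamma_m+N/m\}.$$

Taking $m=N$ and $m=\lceil\sqrt N\rceil$, and using $\Gamma_m\le mk_{\max}/(2\sigma^2)$, gives

$$1\le G_N\le\min\{\Gamma_N+1,\ \varrho\sqrt N\}.\tag{1}$$

If $\Gamma_m\asymp m^\theta$, then $G_N\asymp N^{\theta/(1+\theta)}$. For a nonzero kernel, repeating one point shows that $\Gamma_m=\Omega(\log m)$, and hence $G_N=\Omega(\log N)$.

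## 4 SCOPE: Safe Counting of Occupancies for Pessimistic Expansion

Fix $\delta\in(0,1)$ and any $G\ge G_N+\log(3N^2/\delta)$. Set

$$D=d_{\mathcal S}(B^2+10),\qquad\lambda=(\sigma^2+k_{\max})G,\qquad\beta=5H^3\varrho^2D^2G .$$

**Learning the model.** Before episode $n$, draw $\tau_n$ independently with $\mathbb P(\tau_n=t)=(1-\gamma)\gamma^t$. Run $\pi_n$ for $\tau_n+1$ steps, so that episodes have mean length $H$. Record the last transition $(x_n,y_n)=(z_{\tau_n},s_{\tau_n+1})$. Given the past, $x_n$ has law $q_n:=q_f^{\pi_n}$, and $y_n-f(x_n)$ is $\mathcal N(0,\sigma^2I)$ and independent of $x_n$.

The ridge estimate is

$$V_n=\lambda I+\sum_{i<n}\phi(x_i)\otimes\phi(x_i),\qquad\mu_{n,j}=V_n^{-1}\sum_{i<n}y_{i,j}\,\phi(x_i).$$

The model $\hat f_n$ is $\mu_n$ with each coordinate clipped to $[-F,F]$. We call $\hat q_n:=q_{\hat f_n}^{\pi_n}$ the *planned occupancy* of episode $n$.

**Counting planned visits.** Let $\varphi$ be the noise density and $\bar\varphi(s)=\max_{\|x\|_\infty\le F}\varphi(s-x)$. Define

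$$\nu(ds,da)=\big[(1-\gamma)\rho_0(ds)+\gamma\bar\varphi(s)\,ds\big]\Lambda(da\mid s).$$

Under any dynamics $g$ with values in $[-F,F]^{d_{\mathcal S}}$, each state after the first has density at most $\bar\varphi$. This envelope factorizes over coordinates, and each factor integrates to $1+2F/(\sqrt{2\pi}\sigma)$. Therefore

$$q_g^\pi\le\nu\ \text{ for all }\pi\in\Pi,\qquad\nu(\mathcal Z)\le C:=M(1+F/\sigma)^{d_{\mathcal S}}.\tag{2}$$

Let $Q_n=\sum_{i<n}d\hat q_i/d\nu$. The *count bonus* and its associated constant are

$$b_n(z)=\frac{\beta}{1+Q_n(z)},\qquad\mathcal E=2\beta C\log(1+N).\tag{3}$$

The factor $C$ is independent of $N$ but exponential in $d_{\mathcal S}$. We therefore also analyze a *feature bonus*. Write $\Sigma_q=\int\phi\otimes\phi\,dq$ and $A_n=\lambda I+\sum_{i<n}\Sigma_{\hat q_i}$, and set

$$b_n(z)=\beta\,\langle\phi(z),A_n^{-1}\phi(z)\rangle,\qquad\mathcal E=8\beta G.\tag{4}$$

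The agent can use whichever bonus has the smaller $\mathcal E$. Bonus (4) does not involve $\Lambda$, so with it $\Pi$ may be the set of all stationary policies.

**Quantifying pessimism.** Fix a tolerance $\epsilon>0$ and define

$$U_n(\pi)^2=J_{b_n}(\pi,\hat f_n),\qquad w_n(\pi)=\epsilon+\frac{U_n(\pi)^2}{\epsilon},\qquad P_n(\pi)=J_c(\pi,\hat f_n)+\frac{w_n(\pi)}2 .$$

Each of these three expressions is affine in $q_{\hat f_n}^\pi$.

**Theorem 1 (Safety guarantee).** *Let Assumptions 1–3 hold, and let each $\pi_n\in\Pi$ be chosen from past data. With probability at least $1-\delta$, for all $n\le N$, $\pi\in\Pi$ and $u:\mathcal Z\to[0,1]$,*

$$|J_u(\pi,f)-J_u(\pi,\hat f_n)|\le U_n(\pi),\qquad J_c(\pi,f)\le P_n(\pi)\le J_c(\pi,f)+w_n(\pi).\tag{5}$$

*In particular, every episode with $\pi_n=\hat\pi$ or $P_n(\pi_n)\le d$ is safe.*

**Exploration and expansion.** Let $\xi_n=d-P_n(\hat\pi)$ be the certified margin of the prior, and let $\eta=\sqrt{N/\mathcal E}$. SCOPE plans by solving

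$$\max_{\pi\in\Pi}\ J_r(\pi,\hat f_n)+\Big(\eta+\frac1{\epsilon\xi_n}\Big)U_n(\pi)^2\quad\text{subject to}\quad P_n(\pi)\le d.\tag{6}$$

This is a CMDP with known dynamics and one constraint. As in the analysis of SOOPER, planning in a known model is treated as an oracle. Our oracle evaluates model occupancies and returns, measurably in the data, a feasible policy within $1/N$ of the supremum in (6).

> **Algorithm 1 (SCOPE).** For $n=1,\dots,N$:
> 1. Compute $\hat f_n$, $b_n$ and $\xi_n$.
> 2. If $\xi_n<w_n(\hat\pi)$, set $\pi_n=\hat\pi$. Otherwise obtain $\pi_n$ from (6).
> 3. Run $\pi_n$, and store $(x_n,y_n)$ and $\hat q_n$.

**Theorem 2 (Cumulative regret).** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 1 satisfies $J_c(\pi_n,f)\le d$ for all $n\le N$, and*

$$R(N)\le3\sqrt{N\mathcal E}+\frac4\xi\Big(\frac{\mathcal E}\epsilon+N\epsilon\,\mathbf 1\{\epsilon>\zeta/4\}\Big).\tag{7}$$

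*In particular:*

*(i) The choice $\epsilon=(\mathcal E/N)^{1/2}$ gives $R(N)\le(3+8/\xi)\sqrt{N\mathcal E}$.*

*(ii) If $\zeta>0$, the choice $\epsilon=(\mathcal E/N)^{1/4}$ gives $R(N)\le4\sqrt{N\mathcal E}+256\,\mathcal E/\zeta^4$.*

Neither choice uses $\xi$ or $\zeta$. For the two bonuses,

$$\sqrt{N\mathcal E}=H^{3/2}\varrho D\sqrt{10\,CGN\log(1+N)}\qquad\text{and}\qquad\sqrt{N\mathcal E}=H^{3/2}\varrho D\,G\sqrt{40N},$$

respectively. For a fixed nonzero kernel and $\delta\ge1/N$ we can take $G=O(G_N)$. Part (i) with the count bonus then gives

$$R(N)=O\big(\sqrt{NG_N\log N}\big).$$

By (1), this is $O(N^{3/4}\sqrt{\log N})$ for every bounded kernel. The feature bonus gives $O(G_N\sqrt N)$. That already improves on $O(\Gamma_{N\log N}^{7/2}\sqrt N)$, with polynomial constants and no density bound.

**Proof sketch.** The large ridge parameter keeps both the in-sample error and the cumulative prediction error of order $G$. The prediction error controls the total divergence between true and planned occupancies. This lets us transfer the in-sample bound to the planned occupancies, which the agent knows. Cauchy–Schwarz then yields (5), and a deterministic potential argument gives $\sum_nU_n(\pi_n)^2\le\mathcal E$. Finally, we compare $\pi_n$ with a certified mixture of $\pi^*$ and $\hat\pi$. Appendices A and B give the details.

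## 5 Lower Bound

The next theorem shows that no bound in terms of the information gain can be substantially better. It allows randomized learners and history-dependent policies. The learner sees whole episodes, each with a length chosen before it starts and of conditional mean at most $T$.

**Theorem 3 (Optimality).** *Let $\bar k$ be any kernel on $\mathbb R^p$ with separable RKHS and $\bar k(x,x)\le k_{\max}$. Let $T\ge1$, and let $N$ be such that $\bar k$ has $G_N\ge2$. Put*

$$\ell=\log\Big(e+\frac{Nk_{\max}}{\sigma^2}\Big),\qquad\Delta=\frac{\gamma(1-\gamma)\min\{1,B\}}{5\sqrt{32\varrho}}\sqrt{\frac{G_N}{N\ell}} .$$

*There is a kernel $k$ on $\mathbb R^{p+2}\times[-2,2]$, with the same bound $k_{\max}$ and the same sequence $(\Gamma_m)$ as $\bar k$, for which the following families exist. Each satisfies Assumptions 1–3 with $M=5$ and an optimal comparator, and its instances differ only in $f$.*

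*(a) There is a family in which every learner has $\mathbb E R(N)\ge N\Delta/4$ on some instance. If the feature map of $\bar k$ is Lipschitz, this family satisfies all assumptions of Wendl et al., with constants independent of $N$.*

*(b) For each $\xi\in(0,1/4]$, there is a family with prior margin $\xi$ that has the following property. Every learner that is safe in all episodes with probability at least $7/8$ on each instance has $\mathbb E R(N)\ge\frac N{64}\min\{1,\Delta/\xi\}$ on some instance.*

Since $N\Delta\asymp\sqrt{NG_N/\log N}$, Theorem 2(i) with $\delta=1/N$ is optimal within a factor $O(\log N)$. The kernel $k$ depends on $N$ and $T$ only through a translation of one coordinate. Taking $\bar k$ to be the squared exponential kernel on $\mathbb R$ shows that the exponent $3/4$ cannot be lowered. The proof is in Appendix C.

## 6 Conclusion

In the setting of Wendl et al., the optimal regret bound in terms of the information gain is $\tilde\Theta(\sqrt{NG_N})$, and it is attainable with safety in every episode. This optimality is over all kernels with a given information-gain sequence, so a particular kernel may admit a faster rate. We have not optimized the dependence on $H$ or $C$. SCOPE also needs a constrained planner and access to model occupancies, whereas SOOPER plans in an unconstrained MDP. A practical implementation is left for future work.

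## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
- P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- Y. As et al. ActSafe: Active exploration with safety constraints for reinforcement learning. ICLR, 2025.
- V. Dani, T. P. Hayes, S. M. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- H. Flynn, J. Watson, I. Posner, J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
- D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Hsu, S. M. Kakade, T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 2012.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
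- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. COLT, 2010.
- N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.
- Y. Song, W. Sun. PC-MLP: Model-based reinforcement learning with policy cover guided exploration. ICML, 2021.
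- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- L. Vignola et al. Sampling-based safe reinforcement learning. arXiv:2605.19469, 2026.
- M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros, A. Krause. Safe exploration via policy priors. arXiv:2601.19612, 2026.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## A Safety Guarantee

We bound the error $e_n=\mu_n-f$ first on the data, then under the true occupancies, and finally under the planned ones. Write $\|g\|_V^2=\langle g,Vg\rangle$. Operator determinants are Fredholm determinants. Note that $G\ge2$ and $\lambda\ge k_{\max}$.

**Lemma 1.** *Every measure $q$ on $\mathcal Z$ of mass at most $N$ satisfies $\log\det(I+\Sigma_q/\lambda)\le4G$.*

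*Proof.* Let $m$ attain the minimum defining $G_N$, so that $\Gamma_m\le G$ and $N/m\le G$. Fix $\vartheta\in(0,1)$. Start from $W_1=I$, choose $z_i$ with

$$v_i:=\|\phi(z_i)\|_{W_i^{-1}}^2\ge\vartheta\sup_z\|\phi(z)\|_{W_i^{-1}}^2,$$

and set $W_{i+1}=W_i+\sigma^{-2}\phi(z_i)\otimes\phi(z_i)$. Let $W=W_{m+1}$. Since $v_i\le k_{\max}$ and $W_i\preceq W$,

$$2\Gamma_m\ge\log\det W=\sum_{i=1}^m\log(1+v_i/\sigma^2)\ge\frac{\vartheta m}{\sigma^2+k_{\max}}\sup_z\|\phi(z)\|_{W^{-1}}^2 .$$

By monotonicity and concavity of $\log\det$,

$$\log\det(I+\Sigma_q/\lambda)\le\log\det(W+\Sigma_q/\lambda)\le\log\det W+\frac{\operatorname{tr}(W^{-1}\Sigma_q)}\lambda\le2\Gamma_m+\frac{2\Gamma_mN}{\vartheta mG}.$$

Let $\vartheta\uparrow1$. ∎

The next proof uses the recursion of Dani et al. (2008) and keeps its negative term.

**Lemma 2.** *Let $Z_n=\sum_j\|e_{n,j}\|_{V_n}^2$. With probability at least $1-\delta/3$, for all $n\le N$,*

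$$Z_n+\frac16\sum_{i<n}\|e_i(x_i)\|^2\le\lambda D.$$

*Proof.* Fix an episode $i$ and a coordinate $j$. Put

$$u_i=\|\phi(x_i)\|_{V_i^{-1}}^2\le1,\qquad h=e_{i,j}(x_i),\qquad\omega=y_{i,j}-f_j(x_i).$$

We have $V_{i+1}e_{i+1,j}=V_ie_{i,j}+\omega\phi(x_i)$. The Sherman–Morrison formula gives

$$L:=\|e_{i+1,j}\|_{V_{i+1}}^2-\|e_{i,j}\|_{V_i}^2=\frac{u_i\omega^2+2h\omega-h^2}{1+u_i}.$$

For a standard normal $X$ and $a<1/2$,

$$\log\mathbb Ee^{aX^2+bX}=-\tfrac12\log(1-2a)+\frac{b^2}{2(1-2a)}.$$

Take $a=u_i/(4(1+u_i))\le1/8$ and $b=h/(2\sigma(1+u_i))$. Conditionally on the past and on $x_i$,

$$\log\mathbb Ee^{L/(4\sigma^2)}\le\frac{u_i}{3(1+u_i)}+\frac{h^2}{6\sigma^2(1+u_i)^2}-\frac{h^2}{4\sigma^2(1+u_i)}\le\frac{\log(1+u_i)}3-\frac{h^2}{24\sigma^2}.$$

The noise coordinates are independent, so

$$\exp\Big(\frac{Z_n-Z_1}{4\sigma^2}+\sum_{i<n}\Big[\frac{\|e_i(x_i)\|^2}{24\sigma^2}-\frac{d_{\mathcal S}}3\log(1+u_i)\Big]\Big)$$

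is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $3/\delta$ with probability at least $1-\delta/3$.

Now $Z_1\le d_{\mathcal S}\lambda B^2$, and $\sum_{i<n}\log(1+u_i)=\log\det(V_n/\lambda)\le4G$ by Lemma 1. The quantity in the statement is therefore at most

$$d_{\mathcal S}\lambda B^2+\tfrac{16}3d_{\mathcal S}\sigma^2G+4\sigma^2G\le\lambda D.\qquad∎$$

**Lemma 3.** *With probability at least $1-\delta$, for all $n\le N$,*

$$\sum_j\|e_{n,j}\|_k^2\le D,\qquad\sum_{i<n}\int\|e_n\|^2dq_i\le2\lambda D,\qquad\sum_{i<n}\int\|\hat f_i-f\|^2dq_i\le20\lambda D.$$

*Proof.* We intersect the event of Lemma 2 with two further events, each of probability at least $1-\delta/3$. The first bound follows from Lemma 2 and $V_n\succeq\lambda I$.

*Second bound.* Let $X_i=\phi(x_i)\otimes\phi(x_i)/k_{\max}$. Its conditional mean given the past is $\bar X_i=\Sigma_{q_i}/k_{\max}$. Put $Y_n=\sum_{i<n}(\bar X_i/2-X_i)$. For now, compress all operators to the span of the first $p$ vectors of a fixed orthonormal basis.

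For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$$

(Tropp, 2012, Corollary 3.3). Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E[e^{-X_i}\mid\text{past}]\preceq-\bar X_i/2$. By induction, $\mathbb E\operatorname{tr}e^{Y_n}\le p$.

As in Hsu et al. (2012), we remove the dimension with the nonnegative function $\chi(y)=e^y-1-y$:

$$\mathbb E\operatorname{tr}\chi(Y_n)\le-\mathbb E\operatorname{tr}Y_n=\tfrac12\sum_{i<n}\mathbb E\operatorname{tr}X_i\le N/2.$$

Since $\chi(G)\ge e^G/2$ for $G\ge2$, Markov's inequality gives $\mathbb P(\lambda_{\max}(Y_n)>G)\le Ne^{-G}$.

These events increase with $p$, so the same bound holds without compression. By a union bound, with probability at least $1-\delta/3$ we have $Y_n\preceq GI$ for all $n\le N$. As $\lambda\ge k_{\max}G$, this implies $\sum_{i<n}\Sigma_{q_i}\preceq2V_n$. The second sum in the lemma is thus at most $2Z_n\le2\lambda D$.

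*Third bound.* Clipping ensures that $\|\hat f_i-f\|^2\le\min\{\|e_i\|^2,4k_{\max}D\}$ pointwise. Let

$$S_i=\frac{\|(\hat f_i-f)(x_i)\|^2}{4k_{\max}D}\in[0,1],$$

with conditional mean $\bar S_i$. Then $\exp\sum_{i<n}(\bar S_i/2-S_i)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/3$, for all $n$,

$$\sum_{i<n}\int\|\hat f_i-f\|^2dq_i\le2\sum_{i<n}\|e_i(x_i)\|^2+8k_{\max}D\log(3/\delta).$$

By Lemma 2, the right side is at most $12\lambda D+8\lambda D$. ∎

We next record two standard simulation bounds (cf. Kakade et al., 2020).

**Lemma 4.** *For bounded dynamics $g,g'$ and any stationary policy $\pi$,*

$$\mathrm{TV}(q_g^\pi,q_{g'}^\pi)\le\frac H{2\sigma}\int\|g-g'\|\,dq_g^\pi,\qquad\mathrm{KL}(q_g^\pi\,\|\,q_{g'}^\pi)\le\frac H{2\sigma^2}\int\|g-g'\|^2dq_g^\pi .$$

*Proof.* The two transition laws at $z$ have KL divergence $\|(g-g')(z)\|^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\|(g-g')(z)\|/(2\sigma)$.

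For either divergence, let $a_i$ be the expectation of this one-step bound at $z_i$ under $(\pi,g)$. The divergence between the two laws of $z_t$ is at most $\sum_{i<t}a_i$. This follows from stepwise maximal coupling for TV, and from the chain rule for KL. By joint convexity, the divergence between the occupancies is at most

$$(1-\gamma)\sum_t\gamma^t\sum_{i<t}a_i=\sum_i\gamma^{i+1}a_i\le H\sum_i(1-\gamma)\gamma^ia_i.\qquad∎$$

**Lemma 5.** *On the event of Lemma 3, for all $n\le N$,*

$$\sum_j\|e_{n,j}\|_{A_n}^2=\lambda\sum_j\|e_{n,j}\|_k^2+\sum_{i<n}\int\|e_n\|^2d\hat q_i\le\frac{4\sigma^2\beta}{H^2}.$$

*Proof.* Densities with respect to a common measure satisfy

$$\hat q_i\le2q_i+2\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)^2,\qquad\int\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)^2\le\mathrm{KL}(q_i\,\|\,\hat q_i).$$

Lemma 3 gives $\|e_n(z)\|^2\le k_{\max}D$ for all $z$. Lemmas 3 and 4 give $\sum_{i<n}\mathrm{KL}(q_i\|\hat q_i)\le10H\lambda D/\sigma^2$. Hence

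$$\sum_j\|e_{n,j}\|_{A_n}^2\le\lambda D+4\lambda D+\frac{20H\lambda D^2k_{\max}}{\sigma^2}\le20H\lambda D^2\varrho=\frac{4\sigma^2\beta}{H^2}.\qquad∎$$

**Proof of Theorem 1.** Work on the event of Lemma 3. Fix $\pi\in\Pi$ and put $q=q_{\hat f_n}^\pi$. By Lemma 4 and clipping,

$$|J_u(\pi,f)-J_u(\pi,\hat f_n)|\le\frac H{2\sigma}\int\|e_n\|\,dq.\tag{8}$$

For the count bonus, let $p=dq/d\nu$, which lies in $[0,1]$ by (2). With the convention $0/0=0$, Cauchy–Schwarz gives

$$\Big(\int\|e_n\|\,dq\Big)^2\le\int\|e_n\|^2(p+Q_n)\,d\nu\cdot\int\frac{p^2}{p+Q_n}\,d\nu .$$

Since $\int\|e_n\|^2dq\le\lambda\sum_j\|e_{n,j}\|_k^2$, Lemma 5 bounds the first factor by $4\sigma^2\beta/H^2$. Since $p/(p+Q_n)\le1/(1+Q_n)$, the second factor is at most $U_n(\pi)^2/\beta$.

For the feature bonus, Lemma 5 gives the pointwise bound

$$\|e_n(z)\|^2\le\|\phi(z)\|_{A_n^{-1}}^2\sum_j\|e_{n,j}\|_{A_n}^2\le\frac{4\sigma^2}{H^2}b_n(z),$$

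and we apply Jensen's inequality.

In both cases the right side of (8) is at most $U_n(\pi)$. The bounds on $P_n$ follow from $U_n\le w_n/2$. ∎

## B Regret Analysis

**Overview of proof.** Lemma 6 bounds the total planned uncertainty. Lemma 7 realizes a mixture of occupancies by one stationary policy. We then bound the regret of each episode by its planned uncertainty and sum.

**Lemma 6.** *For either bonus, $\sum_{n=1}^NU_n(\pi_n)^2\le\mathcal E$.*

*Proof.* We use $x\le2\log(1+x)$ on $[0,1]$. For the count bonus, $0\le Q_{n+1}-Q_n\le1$, so

$$\sum_nU_n(\pi_n)^2=\beta\int\sum_n\frac{Q_{n+1}-Q_n}{1+Q_n}\,d\nu\le2\beta\int\log(1+Q_{N+1})\,d\nu\le2\beta C\log(1+N).$$

For the feature bonus, let $t_n=U_n(\pi_n)^2/\beta=\operatorname{tr}(A_n^{-1}\Sigma_{\hat q_n})\le1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, Lemma 1 gives

$$\sum_nt_n\le2\sum_n\log(1+t_n)\le2\log\det(A_{N+1}/\lambda)\le8G.\qquad∎$$

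**Lemma 7** (cf. Altman, 1999)**.** *For any dynamics $g$, the set $\{q_g^\pi:\pi\in\Pi\}$ is convex.*

*Proof.* Let $\pi^1,\pi^2\in\Pi$ have state occupancies $m^1,m^2$, and let $\alpha\in[0,1]$. Put

$$m=\alpha m^1+(1-\alpha)m^2,\qquad\vartheta=\alpha\frac{dm^1}{dm}\in[0,1],\qquad\pi=\vartheta\pi^1+(1-\vartheta)\pi^2\in\Pi .$$

Then $m\otimes\pi=\alpha q_g^{\pi^1}+(1-\alpha)q_g^{\pi^2}$. By linearity, $m$ solves the flow equation

$$m=(1-\gamma)\rho_0+\gamma\int\mathcal N(g(z),\sigma^2I)\,(m\otimes\pi)(dz).$$

The right side is a contraction in total variation, so its only fixed point is the state occupancy of $\pi$. ∎

**Proof of Theorem 2.** Work on the event of Theorem 1, on which every episode is safe. Put $J^*=J_r(\pi^*,f)$ and $\epsilon'=\epsilon\mathbf 1\{\epsilon>\zeta/4\}$. Fix $n$ and abbreviate $U=U_n(\pi_n)$ and $U_*=U_n(\pi^*)$. We claim that

$$J^*-J_r(\pi_n,f)\le\frac1{4\eta}+\frac1N+U+\eta U^2+\frac4\xi\Big(\frac{U^2}\epsilon+\epsilon'\Big).\tag{9}$$

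By (5), $\xi_n\ge\xi-w_n(\hat\pi)$.

*Case 1: $\xi_n<w_n(\hat\pi)$.* Then $\pi_n=\hat\pi$ and $\epsilon+U^2/\epsilon>\xi/2$. Either $U^2/\epsilon>\xi/4$, or $\epsilon>\xi/4\ge\zeta/4$ and hence $\epsilon'>\xi/4$. In both situations the last term of (9) exceeds $1$, so (9) holds.

*Case 2: $\xi_n\ge w_n(\hat\pi)$.* Adding the two lower bounds on $\xi_n$ gives $\xi_n\ge\xi/2$. Let $v=(P_n(\pi^*)-d)_+$. By (5),

$$v\le(\epsilon-\zeta)_++U_*^2/\epsilon\le\epsilon'+U_*^2/\epsilon .$$

Set $\alpha=\xi_n/(\xi_n+v)$. Lemma 7 gives a policy whose occupancy under $\hat f_n$ mixes those of $\pi^*$ and $\hat\pi$ with weights $\alpha$ and $1-\alpha$. This policy is feasible for (6), because its pessimistic cost is at most

$$\alpha(d+v)+(1-\alpha)(d-\xi_n)=d.$$

The objective of (6) is nonnegative at $\hat\pi$, and $\alpha J^*\ge J^*-(1-\alpha)=J^*-\alpha v/\xi_n$. The objective at the mixture is therefore at least

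$$\alpha\Big(J^*-U_*+\eta U_*^2+\frac{U_*^2}{\epsilon\xi_n}\Big)\ge J^*+\alpha\Big(\eta U_*^2-U_*-\frac{\epsilon'}{\xi_n}\Big)\ge J^*-\frac1{4\eta}-\frac{2\epsilon'}\xi .$$

By (5), the objective at $\pi_n$ is at most

$$J_r(\pi_n,f)+U+\eta U^2+\frac{2U^2}{\epsilon\xi}.$$

Since $\pi_n$ is optimal within $1/N$, (9) follows.

*Summation.* Lemma 6 and Cauchy–Schwarz give $\sum_nU_n(\pi_n)\le\sqrt{N\mathcal E}$. The first four terms of (9) thus sum to at most $\frac94\sqrt{N\mathcal E}+1\le3\sqrt{N\mathcal E}$, using $\mathcal E\ge2$. Applying Lemma 6 to the last term proves (7), and (i) follows by substitution.

For (ii), suppose first that $\epsilon\le\zeta/4$. Then $4\mathcal E/(\xi\epsilon)\le\mathcal E/\epsilon^2=\sqrt{N\mathcal E}$, so $R(N)\le4\sqrt{N\mathcal E}$. Otherwise $R(N)\le N=\mathcal E/\epsilon^4<256\,\mathcal E/\zeta^4$. ∎

## C Proof of the Lower Bound

**Overview of proof.** We first show that large $G_N$ forces the RKHS ball to realize all sign patterns on many points. We use these points as initial states, with an unknown correct action at each. Assouad's method then applies, as in the contextual bandit lower bound of Rigollet and Zeevi (2010).

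Let $\bar\phi$ be the feature map of $\bar k$, and define $h>0$ by

$$h^2=\frac{\min\{1,B^2\}\,\sigma^2G_N}{32\varrho N\ell}.$$

Then $\Delta=\gamma(1-\gamma)h/(5\sigma)$, and $h\le\sigma$ by (1).

**Lemma 8.** *There are $m\ge G_N/(4\ell)$ points $x^1,\dots,x^m$ with the following property. For every $v\in\{\pm1\}^m$, some $g_v$ with $\|g_v\|_{\bar k}\le B$ satisfies $g_v(x^i)=hv_i$ for all $i$.*

*Proof.* Let $n=\lceil2N/G_N\rceil\le N$. The definition of $G_N$ gives $2\Gamma_n\ge G_N$, and (1) gives $n\le3\varrho N/G_N$.

Put $j=\lfloor G_N/(2\ell)\rfloor$. Let $W$ be any subspace of the RKHS of dimension at most $j$, and let $\kappa_W=\sup_x\operatorname{dist}(\bar\phi(x),W)^2$. Projecting onto $W$ and $W^\perp$ splits each $n$-point Gram matrix into two positive semidefinite parts. The first has rank at most $j$ and norm at most $Nk_{\max}$. The second has trace at most $n\kappa_W$. Hence

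$$G_N\le2\Gamma_n\le j\ell+\frac{n\kappa_W}{\sigma^2},\qquad\text{so}\qquad\kappa_W\ge\kappa:=\frac{\sigma^2G_N^2}{6\varrho N}.$$

Let $m_0=j+1$, so that $G_N/(2\ell)<m_0\le G_N$. The supremum of the Gram determinants of $m_0$ points is finite. It is positive, because each $\kappa_W$ is positive. Choose points whose Gram matrix $K$ attains at least half of this supremum.

Let $W_i$ be the span of all their features except the $i$th. Replacing the $i$th point by any other point can at most double the determinant. Therefore

$$\frac1{(K^{-1})_{ii}}=\operatorname{dist}(\bar\phi(x^i),W_i)^2\ge\frac\kappa2,\qquad\operatorname{tr}K^{-1}\le\frac{12\varrho N}{\sigma^2G_N}.$$

For $v\in\{\pm1\}^{m_0}$, the minimum-norm interpolant of $hv$ has squared norm $h^2v^\top K^{-1}v$. Its average over $v$ is $h^2\operatorname{tr}K^{-1}\le3B^2/8$. By Markov's inequality, more than $2^{m_0-1}$ sign patterns have an interpolant of norm at most $B$.

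The Sauer–Shelah lemma (Sauer, 1972) states that any family of more than $\sum_{i<m}\binom{m_0}i$ sign vectors realizes every pattern on some $m$ coordinates. For $m=\lceil m_0/2\rceil$, this sum is at most $2^{m_0-1}$. Keep the corresponding $m$ points. ∎

**Proof of Theorem 3.**

*The instances.* Write $s=(x,y,o)\in\mathbb R^p\times\mathbb R\times\mathbb R$. Choose $Y$ so large that $p_Y=\mathbb P(\mathcal N(0,\sigma^2)>Y)$ satisfies

$$p_Y\le\frac\Delta{16},\qquad\frac{2NTF^2p_Y}{\sigma^2}\le\frac14 .$$

Let $\psi(y)$ be $y-Y$ clipped to $[0,1]$, and let $\operatorname{sat}(a)$ be $a$ clipped to $[-1,1]$. Let $k$ have feature map $\bar\phi(x)\psi(y)\operatorname{sat}(a)$. The scalar factor has absolute value at most $1$ and attains $1$, so $k$ and $\bar k$ have the same information gains.

For $v\in\{\pm1\}^m$, let

$$f^v(s,a)=\big(0,\ 0,\ g_v(x)\psi(y)\operatorname{sat}(a)\big).$$

These dynamics satisfy Assumption 2. Let $\rho_0$ be uniform on the $m$ states $(x^i,Y+1,0)$. For $t\ge1$, the pair $(x_t,y_t)$ is pure noise under every policy, and $\psi(y_t)>0$ has probability $p_Y$.

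Let $\Phi$ be the standard normal distribution function. Put $u(s,a)=\Phi(o/\sigma)$ and $\Psi(w)=\Phi(w/(\sqrt2\sigma))-\frac12$. Integrating out the noise in $o_{t+1}$ gives

$$J_u(\pi,f^v)=\frac12+(1-\gamma)\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\,\Psi\big(g_v(x_t)\psi(y_t)\operatorname{sat}(a_t)\big).$$

Let $\pi^v$ be uniform on $[1,2]$ when $g_v(x)\ge0$, and uniform on $[-2,-1]$ otherwise. This policy has density at most $1$ and maximizes every term of the sum. Its value $J^v=J_u(\pi^v,f^v)$ satisfies

$$0\le J^v-\tfrac12-\gamma(1-\gamma)\Psi(h)\le p_Y .$$

As $h\le\sigma$, we have $0.2\,h/\sigma\le\Psi(h)\le0.3\,h/\sigma$. So $J^\circ=\min_vJ^v$ satisfies

$$0\le J^\circ-\tfrac12\le2\Delta,\qquad J^v-J^\circ\le p_Y.\tag{10}$$

Let $\mathrm{err}_v(\pi)=\frac1m\sum_i\mathbb P_\pi(v_ia_0\le0\mid x_0=x^i)$. The term $t=0$ alone shows that

$$J^v-J_u(\pi,f^v)\ge\Delta\,\mathrm{err}_v(\pi).\tag{11}$$

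*Indistinguishability.* Let $v$ and $v'$ differ only in coordinate $i$. The first transition of an episode distinguishes them only if $x_0=x^i$, and then the means differ by at most $2h$. A later transition distinguishes them only if $y_t>Y$, and then the means differ by at most $2F$. By the chain rule, the laws of the entire interaction satisfy

$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v'})\le\frac{2Nh^2}{m\sigma^2}+\frac{2NTF^2p_Y}{\sigma^2}\le\frac14+\frac14 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For any policy, the conditional probabilities of $v_ia_0\le0$ and $v_i'a_0\le0$ at $x^i$ sum to at least $1$. For $\pi_n$, their expectations under $\mathbb P_v$ and $\mathbb P_{v'}$, respectively, therefore sum to at least $1/2$. Averaging over $i$ and $v$ gives

$$2^{-m}\sum_v\mathbb E_v\,\mathrm{err}_v(\pi_n)\ge\frac14\qquad\text{for every }n\le N.\tag{12}$$

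*Part (a).* Take $r=u$, $c=0$ and $d=1$. Let $\hat\pi$ be a standard Gaussian truncated to $[-2,2]$, and let $\Lambda=\mathrm{Leb}+\hat\pi$. By (11) and (12), the expected regret averaged over $v$ is at least $N\Delta/4$.

The optimal policy $\pi^v$ has bounded density and is strictly feasible. The prior is safe under every model and has zero cost at every state. The reward is Lipschitz. If $\bar\phi$ is Lipschitz, so is $f^v$, with a constant independent of $N$ and $v$. The assumptions of Wendl et al. therefore hold.

*Part (b).* Put $\xi'=\xi+\frac12(J^\circ-\frac12)$, so that $\xi\le\xi'\le\min\{\frac12,\,\xi+\Delta\}$. Take

$$r=|\operatorname{sat}(a)|,\qquad c=\tfrac12(1-u)+\xi'r,\qquad d=\tfrac14+\xi .$$

Let $\hat\pi$ always play $a=0$, and let $\Lambda=\mathrm{Leb}+\hat\pi$. The prior has cost $1/4$, so its margin is $\xi$. Every policy satisfies

$$J_c(\pi,f^v)-d=\tfrac12\big(J^\circ-J_u(\pi,f^v)\big)-\xi'\big(1-J_r(\pi,f^v)\big).$$

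Thus $\pi^v$ is feasible and has the largest possible reward, $1$. By (10) and (11), every feasible policy satisfies

$$1-J_r(\pi,f^v)\ge\frac{\Delta\,\mathrm{err}_v(\pi)-p_Y}{2\xi'}.$$

An unsafe episode has nonnegative regret and occurs with probability at most $1/8$. By (12), the expected regret of each episode, averaged over $v$, is at least

$$\frac{\Delta(\frac14-\frac18)-\frac\Delta{16}}{2\xi'}\ge\frac\Delta{32(\xi+\Delta)}\ge\frac1{64}\min\Big\{1,\frac\Delta\xi\Big\}.$$

Summing over the $N$ episodes completes the proof. ∎
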